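\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{Asymptotically Optimal Networks for Merging\\ Many Long Lists with Large $n$-Sorters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A multiway merger combines $t$ sorted lists of $m$ values each into one sorted list of $N=tm$ values. We study its cost when the building blocks are $n$-sorters. For every $n\ge2$ and $\varepsilon>0$, we prove that if $t$ is a sufficiently large constant and $m$ is large, every merger needs $(2-\varepsilon)\log_nN$ stages and $(2-\varepsilon)(N/n)\log_nN$ sorters. Conversely, for all fixed $n$ and $t$ we show by a probabilistic construction that $(c_n+o(1))\log_nN$ stages and $(c_n+o(1))(N/n)\log_nN$ sorters suffice as $m\to\infty$. Here $c_n=2\ln n/\ln(n/H_n)$, and $H_n$ is the $n$-th harmonic number. Since $c_n\to2$, the optimal leading constant is exactly $2$ when $m$, then $t$, then $n$ tend to infinity. For ordinary comparators we have $c_2<4.82$, and we prove that three lists already need $1.26\log_2N-O(1)$ stages. For $t=n$ and $N=n^p$, our construction has latency at most $c_np+O(\sqrt{p\ln p})$, but we prove no matching lower bound in that case.
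\end{abstract}
}
\maketitle

\section{Introduction}
\IEEEPARstart{S}{orting} networks are used wherever the comparisons have to be fixed in advance, and most practical ones are assembled from mergers~\cite{knuth}. The cost of merging two equally long lists with $N$ values in total is well understood. Batcher's networks~\cite{batcher} use about $\log_2N$ stages and $\frac12N\log_2N$ comparators. The number of stages is optimal because a middle output depends on all inputs. Miltersen, Paterson and Tarui~\cite{mpt} proved that the number of comparators is asymptotically optimal too.

A long line of work merges more than two lists at a time, often with $n$-sorters in place of comparators. Lee and Batcher~\cite{lee} extended the odd-even merge to many lists. Parker and Parberry~\cite{parker} obtained sorting networks of latency $O(\log_n^2N)$, and Dobrokhotova-Maikova, Kozachinskiy and Podolskii~\cite{dkp2} improved the constant. To merge $n$ lists with $N=n^p$ values in total, where $n$ is prime, the SS-Mk network of Gao and Liu~\cite{gao} takes at most $n+(p-2)\lceil\log_2n\rceil$ stages. The network of Shi, Yan and Wagh~\cite{shi} takes $1+(p-1)\lceil n/2\rceil$ stages. One can also ignore the order within the lists and apply Chv\'atal's version~\cite{chvatal} of the AKS network~\cite{aks}, which has at most $(48+o(1))\log_nN+115$ stages as $n\to\infty$.

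These constructions raise the question of how cheap a multiway merger can be. The only general lower bounds that we know are the fan-in bound $\log_nN$ on the latency and the bounds inherited from two lists. Stronger latency bounds hold for sorting, namely $2\log_nN-O(1)$ in general~\cite{dkp1} and about $3.27\log_2N$ for comparators~\cite{kahale}. They do not apply to mergers, which have only polynomially many binary inputs when the number of lists is fixed. In particular, it was conceivable that any fixed number of lists could be merged asymptotically as cheaply as two.

In this work we show that merging many lists costs at least twice the fan-in bound, and that the factor two is optimal for large sorters. Here ``many'' means that the number $t$ of lists satisfies $\ln n\ll\ln t\ll\ln N$. Our results go beyond the earlier ones in the following respects:
\begin{itemize}
\item For every $n\ge2$, a sufficiently large constant number of long lists requires $(2-\varepsilon)\log_nN$ stages and $(2-\varepsilon)(N/n)\log_nN$ sorters (Theorem~\ref{thm:lower}). For $n=2$ this is $(1-\varepsilon)N\log_2N$ comparators. That is essentially the information bound for sorting from scratch, although the merge has only $2^{O(N)}$ possible outcomes.
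\item Any fixed number of lists can be merged in $(c_n+o(1))\log_nN$ stages, where $c_n$ does not depend on $t$ and tends to $2$ as $n\to\infty$ (Theorem~\ref{thm:upper}).
\item Together, these bounds determine the leading constants of the latency, the number of sorters and the number of threshold gates, in the limit of long lists, many lists and large sorters (Theorem~\ref{thm:opt}). These are the three cost measures of~\cite{shi}.
\item With comparators, three lists already require asymptotically more stages than two (Theorem~\ref{thm:three}).
\end{itemize}

Sec.~\ref{sec:bg} fixes the model. Sec.~\ref{sec:merge} describes the merger, and Sec.~\ref{sec:lower} gives the lower bounds. Sec.~\ref{sec:comp} combines the bounds and compares them with earlier networks, and Sec.~\ref{sec:concl} concludes. The longer proofs are collected in the appendix.

\section{Background}
\label{sec:bg}
An \textbf{$r$-sorter} outputs its $r$ inputs in nondecreasing order. A \textbf{network of $n$-sorters} is an acyclic arrangement of $r$-sorters with $2\le r\le n$. Every wire leads from one network input or sorter output to one sorter input or network output. The \textbf{latency}, or number of stages, is the largest number of sorters on a path. On binary values an $r$-sorter can be built from $r$ threshold gates~\cite{shi}, so we call the sum of the sizes $r$ of all sorters the \textbf{number of gates}.

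A \textbf{$(t,m)$-merger} has $N=tm$ inputs, divided into $t$ lists of length $m$, and its output is sorted whenever every list is sorted. Let $L_n(t,m)$, $S_n(t,m)$ and $G_n(t,m)$ be the least latency, number of sorters and number of gates of a $(t,m)$-merger made of $n$-sorters. Clearly
\begin{equation}
G_n(t,m)\le N\,L_n(t,m),\qquad G_n(t,m)\le n\,S_n(t,m).
\label{eq:measures}
\end{equation}
Nondecreasing maps commute with sorters and keep lists sorted. Hence the zero-one principle~\cite{knuth} holds for mergers: it is enough to check binary inputs. We use the following result in lower-order terms only.

\begin{thm}[\cite{aks,chvatal}]
\label{thm:aks}
For all $n\ge2$ and $K\ge2$, some network of $n$-sorters sorts $K$ values with latency $O(1+\log_nK)$.
\end{thm}

All constants in $O(\cdot)$ are absolute. We put
\[
H_n=\sum_{j=1}^n\frac1j,\qquad \theta=\frac{H_n}{n},\qquad c_n=\frac{2\ln n}{\ln(1/\theta)}.
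\]

\section{Multiway Merging}
\label{sec:merge}
A sorted binary list is described by its number of zeros. Writing lists as rows and sorting along sloped lines, as in~\cite{gao,shi}, amounts to adding constants to these numbers and then sorting them. We allow arbitrary constants.

A \textbf{program} acts on $R\ge t$ registers that hold real numbers. It is a fixed sequence of \textbf{shifts}, each of which adds a constant to a register, and \textbf{rounds}, each of which sorts disjoint groups of at most $n$ registers. The \textbf{spread} of a vector is its largest entry minus its smallest. The \textbf{start vectors} are $(y_1,\dots,y_t,0,\dots,0)$ with $y_i\in\{0,\dots,m\}$.

\begin{lemma}
\label{lm:sim}
Suppose that a program with $d$ rounds takes every start vector to a vector of spread at most $1$. Then there is a $(t,m)$-merger with one stage for each round, followed by $O(1+\log_n(R(d+2)))$ further stages.

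If all groups of some round have exactly $n$ registers, and the spread at that round is at most $\Delta$ for every start vector, then its stage has at most $(N+2R(\Delta+d+1))/n$ sorters.
\end{lemma}

We shall reduce the spread by a factor of about $\sqrt\theta$ per round. We first do so for independent values with a known distribution. Fix integers $h,q\ge1$, and let
\[
K=8q+2,\qquad \psi(u)=\Pr[\Bin(K-1,u)\ge K/2].
\]
The function $\psi$ is increasing and satisfies $\psi(1-u)=1-\psi(u)$. Hence $1-\psi(|v|)$ is a probability density on $[-1,1]$. Let $\nu$ be this distribution and $F$ its distribution function.

Our starting point is the $n$-ary form of the butterfly tournament that Leighton and Plaxton~\cite{lp} used to sort most inputs. Take $n^h$ independent samples of $\nu$, and call them the \textbf{class} of level $0$. To \textbf{split} a class, sort it in groups of $n$, and let the $b$-th smallest members of the groups form its $b$-th child. A class of level $\ell$ is thus indexed by $\mathbf b\in\{1,\dots,n\}^\ell$. It consists of $n^{h-\ell}$ independent values with distribution function
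\[
F_{\mathbf b}=\pi_{b_\ell}\circ\dots\circ\pi_{b_1}\circ F,\qquad \pi_b(p)=\Pr[\Bin(n,p)\ge b].
\]
Its \textbf{window} is the interval $I_{\mathbf b}=\{v:|\logit F_{\mathbf b}(v)|\le q\}$, where $\logit p=\ln\frac p{1-p}$. Each member lies outside the window with probability at most $2e^{-q}$.

\begin{lemma}
\label{lm:window}
The average of $|I_{\mathbf b}|^2$ over the $n^\ell$ classes of level $\ell$ is at most $4q\theta^\ell$.
\end{lemma}

Some windows shrink much more slowly than this average. We repair those classes while the tournament continues. Put
\[
\mu=\frac6{5n},\qquad E_h=10n\sqrt{qh}\,\theta^{h/2},\qquad E_\ell=\mu^{\ell-h}E_h.
\]
A class of level $\ell$ is \textbf{narrow} if its window has length at most $E_\ell/(5n)$, and \textbf{wide} otherwise. To \textbf{dilute} a register at level $\ell$, we use $n-1$ other registers as guards. We add $E_\ell(2j/n-1)$ to the $j$-th guard, sort the $n$ registers, and subtract $E_\ell((2b-1)/n-1)$ from the $b$-th smallest. Alg.~\ref{alg:tour} combines splitting and dilution. None of its choices depends on the register values.

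\begin{algorithm}[!t]
\caption{Tournament with dilution.}
\label{alg:tour}
\begin{algorithmic}
\REQUIRE $n^h$ registers, forming the class of level $0$; none is retired.
\FOR{$\ell=0$ to $h-1$}
\STATE Retire every wide class of level $\ell$ that is present, and subtract from its registers the midpoint of its parent's window;
\STATE Let $k$ be the total number of retired registers;
\STATE Choose as guards some narrow classes of level $\ell$ that are present, with $(n-1)k$ registers in total, and subtract from each guard the midpoint of its own window;
\STATE In one round, dilute every retired register at level $\ell$ and split all classes that are neither retired nor guards;
\STATE Retire the guards;
\ENDFOR
\STATE Subtract from each class of level $h$ that is present the midpoint of its parent's window.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lm:tour}
Alg.~\ref{alg:tour} is well defined, and its $h$ rounds use only groups of exactly $n$ registers. Suppose that the registers initially hold $z$ plus independent samples of $\nu$, where $z\in\R$ is arbitrary. Then, with probability at least $1-2hn^he^{-q}$, all of them end within $E_h$ of $z$.
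\end{lemma}

To apply the tournament to arbitrary values, we must first give them the distribution $\nu$. Adding uniform noise makes their density flat except at its two ends. The two ends are complementary, so moving the upper half below the lower half almost removes the dependence on the original values, apart from their mean. This is done in Alg.~\ref{alg:phase}. Its random choices are made when the program is built.

\begin{algorithm}[!t]
\caption{One phase with parameter $W$.}
\label{alg:phase}
\begin{algorithmic}
\REQUIRE $R=(Kn^h)^2$ registers with spread at most $W$.
\STATE Relabel the registers by a uniformly random permutation;
\STATE Add to each register an independent uniform number from $[0,4W]$;
\STATE Divide the registers into sets of $K$, and sort each set by Theorem~\ref{thm:aks};
\STATE Subtract $4W$ from the $K/2$ largest members of each set;
\STATE Relabel each set by an independent uniformly random permutation;
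\FOR{each batch of $n^h$ sets and $j=1$ to $K$, in parallel}
\STATE Apply Alg.~\ref{alg:tour}, with all shifts multiplied by $4W$, to the $j$-th members of the sets in the batch;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lm:phase}
Let $\gamma=8E_h$. For every fixed vector of spread at most $W$, Alg.~\ref{alg:phase} produces a vector of spread at most $\gamma W$ with probability at least $1-6hRe^{-q}$.
\end{lemma}

There are only $(m+1)^t$ start vectors. With $q$ of order $t\ln m$, a single sequence of phases therefore works for all of them.

\begin{thm}
\label{thm:upper}
Let $n,t\ge2$ and $m\ge3$, and put $A=\log_n(nt\ln m)$. Then
\[
L_n(t,m)\le c_n\log_nm+O\Big(A+\sqrt{A\log_nm}\Big).
\]
If $n$ and $t$ are fixed and $m\to\infty$, the same mergers have at most $(c_n+o(1))(N/n)\log_nN$ sorters.
\end{thm}

\section{Lower Bounds}
\label{sec:lower}
\subsection{Many lists}
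The proof for two lists in~\cite{mpt} uses the entropy of the output that an input reaches. This entropy is at most $\ln N$, which is too little for a factor of two. We measure instead how well each wire mixes the $t$ lists, and we do so at every scale.

Let $t\ge3$. For $x\in\R^t$, give list $i$ the values $x_i+1,\dots,x_i+m$. Each wire then carries a continuous function $f(x)$ that is piecewise of the form $x_i+j$ and satisfies $|f(x)-f(x')|\le\|x-x'\|_\infty$. Almost everywhere, $\nabla f$ is one of the unit vectors $e_1,\dots,e_t$. Let $\xi$ be a standard Gaussian vector in $\R^t$, and let $\E$ denote expectation over $\xi$. For a center $y$ and a scale $s>0$, put
\[
\alpha_f=\alpha_f(y,s)=\E\,\nabla f(y+s\xi).
\]
This is the distribution of the list from which the value on the wire comes. For a probability vector $\alpha$ we use the smoothed entropy
\[
\Phi(\alpha)=-\sum_{i=1}^t\Big(\alpha_i+\frac1t\Big)\ln\Big(\alpha_i+\frac1t\Big).
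\]
Put $M=m/\ln m$ and assume $M>t^2$. We average over centers and integrate over scales by
\[
\langle\phi\rangle=\int_t^{M/t}\frac1{M^t}\int_{[0,M]^t}\phi(y,s)\,dy\,\frac{ds}s.
\]
The \textbf{gain} of an $r$-sorter with inputs $f_1,\dots,f_r$ and outputs $g_1,\dots,g_r$ is
\[
\Gamma(y,s)=\sum_{b=1}^r\Phi(\alpha_{g_b})-\sum_{a=1}^r\Phi(\alpha_{f_a}).
\]

An input of the network has $\alpha_f=e_i$, while most outputs have nearly uniform $\alpha_f$. So the quantities $\langle\Gamma\rangle$ must add up to about $N\ln t\ln m$. Now consider two inputs of a sorter. If they are much further than $s$ apart, they do not meet at scale $s$. If they are much closer than $s/\sqrt t$, they already have nearly the same distribution at that scale. So their meeting helps only on an interval of $\ln s$ of length about $\frac12\ln t$. This $\frac12$ is the source of the factor two.

Making this precise requires errors that can be summed over arbitrarily many scales. The first lemma provides that.

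\begin{lemma}
\label{lm:crude}
Every $r$-sorter satisfies $\big\langle\sqrt{|\Gamma|}\big\rangle=O(r^2t^2)$.
\end{lemma}

The second lemma replaces nearby inputs by a common value in a continuous way. The map is the one used in convex clustering~\cite{hocking}.

\begin{lemma}
\label{lm:pool}
For $k\ge1$ and $\lambda>0$ there is a Lipschitz map $Z:\R^k\to\R^k$ with the following properties, where $B_a=\{a':Z_{a'}(v)=Z_a(v)\}$:
\begin{enumerate}
\item $|Z_a(v)-v_a|\le\min(k\lambda,\ \max v-\min v)$;
\item $B_a$ contains every $a'$ with $|v_a-v_{a'}|\le\lambda$;
\item $Z_a(v)-|B_a|^{-1}\sum_{a'\in B_a}v_{a'}$ takes only finitely many values as $v$ varies.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lm:gain}
Every $r$-sorter satisfies $\langle\Gamma\rangle\le r\ln r\,\big(\tfrac12\ln t+O(\ln r+\ln\ln t)\big)$.
\end{lemma}

Summing over all sorters gives the main lower bound.

\begin{thm}
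\label{thm:lower}
There is an absolute constant $C$ such that, for all $n\ge2$ and $t,m\ge3$,
\[
G_n(t,m)\ge 2N\log_nm\left(1-C\,\frac{\ln n+\ln\ln t}{\ln t}-C\,\frac{\ln t+\ln\ln m}{\ln m}\right).
\]
By~\eqref{eq:measures}, the same bound holds for $N\,L_n(t,m)$ and for $n\,S_n(t,m)$.
\end{thm}

\subsection{Three lists}
Theorem~\ref{thm:lower} says nothing for small $t$. For comparators, a separate argument shows that the cost rises as soon as there is a third list. On binary inputs each wire defines a staircase in three dimensions. A stage can at most triple the total number of corners of these staircases, whereas the merger must increase it by a factor of order $m^2$.

\begin{thm}
\label{thm:three}
$L_2(3,m)\ge2\log_3m-2$ for every $m\ge1$. In particular, $L_2(3,m)\ge1.26\log_2N-O(1)$.
\end{thm}

\section{Comparison of Latency, Sorters and Gates}
\label{sec:comp}
The bounds of the last two sections meet for large sorters.

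\begin{thm}
\label{thm:opt}
\begin{enumerate}
\item For every $\varepsilon>0$ there is an $n_0$, and for every $n\ge n_0$ a $t_0$, such that for every fixed $t\ge t_0$ and all sufficiently large $m$, each of
\[
L_n(t,m),\qquad \frac nN\,S_n(t,m),\qquad \frac1N\,G_n(t,m)
\]
lies between $(2-\varepsilon)\log_nN$ and $(2+\varepsilon)\log_nN$.
\item If $n\to\infty$, $\ln n=o(\ln t)$ and $\ln t=o(\ln m)$, then $L_n(t,m)=(2+o(1))\log_nN$ and $G_n(t,m)=(2+o(1))N\log_nN$.
\end{enumerate}
\end{thm}
\begin{proof}
In both cases $\ln N=(1+o(1))\ln m$ and $A=o(\log_nm)$. Also $c_n\to2$, because $1\le H_n\le1+\ln n$. The claims now follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} and from~\eqref{eq:measures}.
\end{proof}

For comparators and a large fixed $t$, the optimal coefficient of $\log_2N$ in the latency lies between $2-\varepsilon$ and $c_2=2/\log_2(4/3)<4.82$. A balanced tree of Batcher's mergers has coefficient $\lceil\log_2t\rceil$.

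In the setting of~\cite{gao,shi} we have $t=n$ and $m=n^{p-1}$. For $p\ge3$ this gives $A=O(\ln p)$, and Table~\ref{tab:latency} shows the resulting bound. Its coefficient of $p$ tends to $2$ as $n$ grows, while those of~\cite{gao,shi} are unbounded. The comparison is asymptotic, and we claim no improvement at the sizes tabulated in~\cite{shi}.

\begin{table}[!t]
\caption{Upper bounds on the latency for merging $n$ lists with $N=n^p$ values in total.}
\label{tab:latency}
\centering
\begin{tabular}{|l|l|}
\hline
Network & Latency\\
\hline
Shi, Yan and Wagh~\cite{shi}, $n$ prime & $1+(p-1)\lceil n/2\rceil$\\
\hline
SS-Mk~\cite{gao}, $n$ prime & $n+(p-2)\lceil\log_2n\rceil$\\
\hline
Sorting from scratch~\cite{chvatal}, $n\to\infty$ & $(48+o(1))p+115$\\
\hline
Theorem~\ref{thm:upper}, any $n\ge2$ & $c_np+O(\sqrt{p\ln p})$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
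For large $n$, merging many long lists with $n$-sorters takes about $2\log_nN$ stages, in the precise sense of Theorem~\ref{thm:opt}. The same constant governs the numbers of sorters and gates. The lower bound holds for every sorter size and needs only a large constant number of lists. We have not determined the exact constant for a fixed $n$. Nor have we determined it when $t$ is at most a fixed power of $n$; for $t=n$ the latency constant is only known to lie between $1$ and $c_n$. An explicit version of the construction would also be of interest.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lm:sim}}
\begin{proof}
Combine the shifts of each register between consecutive rounds, and round them to the nearest integer. Sorting does not increase distances in the maximum norm. So every register value changes by at most $(d+1)/2$, and every spread grows by at most $d+1$.

Represent a register with integer value $y$ by a row indexed by $\mathbb Z$, with $0$ at the positions $j\le y$ and $1$ at the others. Initially row $i\le t$ holds the $i$-th binary input list at positions $1,\dots,m$. All other entries are dummies, which are low (value $0$) at positions $j\le0$ and high (value $1$) elsewhere. This represents a start vector.

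A shift renumbers the positions of a row. To sort a group of registers, we sort the entries of their rows at each position, and send the $b$-th smallest entry to the row that is to hold the $b$-th largest value. That row then has a $0$ at position $j$ exactly when at least $b$ of the values are at least $j$, as required.

In each sorter we route low dummies to the lowest outputs and high dummies to the highest. Their locations then do not depend on the input, and we delete them. What remains is a network with $N$ wires and one stage per round.

At the end, list the wires in order of position, breaking ties arbitrarily. The spread is at most $d+2$, so the list consists of zeros, then an interval of at most $w=R(d+2)$ arbitrary values, then ones. As in the last steps of columnsort~\cite{leighton}, sort consecutive blocks of length $2w$, and then the blocks displaced by $w$. The first pass does not enlarge the interval, and one of the two passes contains it in a single block. By Theorem~\ref{thm:aks} this takes $O(1+\log_nw)$ stages. The zero-one principle shows that we have a merger.

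For the last claim, let $y^-$ and $y^+$ be the rounded register vectors at the given round for the all-one and all-zero inputs. The wires of row $a$ occupy the positions in $(y_a^-,y_a^+]$, so $y^+_a-y^-_a$ has average $N/R$. Hence all wires lie in a range of at most $N/R+2(\Delta+d+1)$ positions. Each position has at most $R/n$ sorters.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:window}}
\begin{proof}
For $0<p<1$, the derivative of $\logit\pi_b(p)$ with respect to $\logit p$ is
\[
\Lambda_b(p)=\frac{p(1-p)\pi_b'(p)}{\pi_b(p)(1-\pi_b(p))},\qquad\text{where}\quad \pi_b'(p)=n\binom{n-1}{b-1}p^{b-1}(1-p)^{n-b}.
\]
We claim that $\sum_b1/\Lambda_b(p)=H_n$. This is the eigentime identity for the Ehrenfest chain, and it can be checked directly. Write $\pi_b(p)=\int_0^p\pi_b'$ and $1-\pi_b(p)=\int_p^1\pi_b'$. The binomial theorem gives
\[
\sum_{b=1}^n\frac1{\Lambda_b(p)}=\frac n{p(1-p)}\int_0^p\!\!\int_p^1\Big(\frac{uv}p+\frac{(1-u)(1-v)}{1-p}\Big)^{n-1}dv\,du.
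\]
With $u=p(1-\sigma)$ and $v=p+(1-p)\tau$, the right side becomes
\[
\int_0^1\!\!\int_0^1n(1-\sigma\tau)^{n-1}d\sigma\,d\tau=\int_0^1\frac{1-(1-\tau)^n}{\tau}\,d\tau=H_n.
\]

Let $D_{\mathbf b}=(\logit F_{\mathbf b})'$, a positive function on $(-1,1)$. The density $F'$ is even and decreasing on $[0,1]$, so $F(1-F)\le F'$. Thus $1/D_{\mathbf b}\le1$ at level $0$. By the chain rule and the claim, the average of $1/D_{\mathbf b}(v)$ over level $\ell$ is at most $\theta^\ell$ for every $v$. The Cauchy--Schwarz inequality gives
\[
|I_{\mathbf b}|^2\le\int_{I_{\mathbf b}}D_{\mathbf b}\cdot\int_{I_{\mathbf b}}\frac1{D_{\mathbf b}}\le2q\int_{-1}^1\frac1{D_{\mathbf b}},
\]
and averaging over $\mathbf b$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:tour}}
\begin{proof}
Let $w_\ell$ be the fraction of all $n^\ell$ classes of level $\ell$ that are wide. We have $n\mu^2=1.44/n\le\theta$. Lemma~\ref{lm:window} and Markov's inequality therefore give
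\[
n^{h-\ell}w_\ell\le\frac{100qn^2}{E_h^2}\,\theta^\ell(n\mu^2)^{h-\ell}\le\frac1h.
\]
In particular, the class of level $0$ is narrow.

Let $\phi_\ell$ be the fraction of registers that are retired before iteration $\ell$. That iteration needs a fraction at most $n(\phi_\ell+w_\ell)$ for retired registers and guards together. By induction, this is at most $\sum_{j\le\ell}n^{\ell+1-j}w_j\le1$. So enough narrow classes are present. Registers retire in whole classes, so $k$ is a multiple of the class size $n^{h-\ell}$. Thus the guards can be chosen, and every group has exactly $n$ registers.

The choice of classes does not depend on the values. Hence every class that is formed has the same distribution as in the full tournament, translated by $z$. With probability at least $1-2hn^he^{-q}$, every member of every such class of level below $h$ lies in $z+I_{\mathbf b}$ when the class is formed. Assume that this happens.

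Only narrow classes are split. So a class of level $\ell$ from which the midpoint of its parent's window is subtracted lies within $E_{\ell-1}/(5n)\le E_\ell$ of $z$. Similarly, the guards of iteration $\ell$ start their dilution within $E_\ell/(5n)$ of $z$.

Consider the dilution of a register that is within $E_\ell$ of $z$. If the guards were exactly $z$, the $b$-th smallest value would lie between $z+E_\ell(2(b-1)/n-1)$ and $z+E_\ell(2b/n-1)$. It would then end within $E_\ell/n$ of $z$. The errors of the guards add at most $E_\ell/(5n)$, for a total of $\mu E_\ell=E_{\ell+1}$. By induction, all retired registers are within $E_{\ell+1}$ of $z$ after iteration $\ell$. The classes of level $h$ were covered in the preceding paragraph.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:phase}}
\begin{proof}
The program commutes with adding the same number to all registers. After translating and scaling, we may assume that $W=1/4$ and that the values have mean $0$. They then lie in $[-\frac14,\frac14]$.

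One batch contains $Kn^h=\sqrt R$ registers drawn without replacement. This is a sample with replacement, conditioned on an event of probability at least $1/2$. We may therefore sample with replacement, at the cost of doubling the failure probability.

Let $g$ and $G$ be the density and distribution function of a sampled value plus its uniform shift. The density is supported on $[-\frac14,\frac54]$. On $[\frac14,\frac34]$ we have $g(v)=1$ and, since the mean is $0$, also $G(v)=v$. For almost all $|v|\le\frac14$ we have $g(v)+g(v+1)=1$.

A member with value $v$ is in the upper half of its set with probability $\psi(G(v))$. So the inputs of one tournament are independent, with density
\[
\tilde g(v)=g(v)\big(1-\psi(G(v))\big)+g(v+1)\,\psi(G(v+1)).
\]
Put $\eta=\psi(\frac14)$. Hoeffding's inequality gives $\eta\le e^{-(K-1)/8}\le e^{-q}$. For $\frac14<|v|<\frac34$, the density $\tilde g$ equals that of $\nu$. For almost all $|v|\le\frac14$, it is at least $1-\eta$, while the density of $\nu$ is at most $1$. For $|v|\ge\frac34$, the density of $\nu$ is at most $\eta$. Hence the total variation distance between the two distributions is at most $\eta$.

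By Lemma~\ref{lm:tour}, one tournament leaves some register outside $[-E_h,E_h]$ with probability at most $2(n^h+2hn^h)e^{-q}\le6hn^he^{-q}$. There are $R/n^h$ tournaments. If none fails, the spread is at most $2E_h=\gamma W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Note that $A\ge1$, and that $\ln(1/\theta)$ is at least a positive absolute constant times $\ln n$. Let $C_0$ be a large absolute constant. If $\log_nm<C_0A$, then Theorem~\ref{thm:aks} sorts all $N$ values in $O(A)$ stages. Otherwise put
\[
h=\Big\lceil\sqrt{A\log_nm}\Big\rceil,\qquad q=\lceil20t\ln m\rceil.
\]
Then $n^h\le m$, $A/h\le C_0^{-1/2}$ and $R\ge t$. Moreover,
\[
\ln\frac1\gamma=\frac h2\ln\frac1\theta-\ln\big(80n\sqrt{qh}\big)=\frac h2\ln\frac1\theta\cdot\big(1-O(A/h)\big).
\]
For large $C_0$ this gives $\gamma\le\theta^{h/4}\le1/2$.

Run $P=\lceil\ln m/\ln(1/\gamma)\rceil$ independent phases with parameters $W=m,\gamma m,\gamma^2m,\dots$. By Lemma~\ref{lm:phase}, the probability that some phase fails for some start vector is at most
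\[
(m+1)^t\,P\cdot6hRe^{-q}\le6m^{2t+4}K^2e^{-q}<1.
\]
Here we used $P,h\le m$, $K^2\le e^{q/2}$ and $e^{q/2}\ge m^{10t}$. Fix a program in which no phase fails. It ends with spread at most $1$.

The tournaments take $Ph=c_n\log_nm+O(h)$ rounds. Sorting the sets of size $K$ takes $O(PA)=O(h)$ rounds. The final stages in Lemma~\ref{lm:sim} number $O(h+A)$. This proves the latency bound.

Now fix $n$ and $t$. Then $h=o(\ln m)$, so $R$, $E_0$ and the total number $d$ of rounds are all at most $m^{o(1)}$. A phase with parameter $W$ has $O(h)$ steps of shifts, each of size at most $m^{o(1)}W$. So its spread never exceeds $m^{o(1)}W$. The parameter falls by the factor $\gamma\le\theta^{h/4}$ every $O(h)$ rounds. Hence, after the first $o(\ln m)$ rounds, Lemma~\ref{lm:sim} bounds each tournament stage by $(1+o(1))N/n$ sorters. There are only $o(\ln m)$ other stages, and each has at most $N$ sorters.
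\end{proof}

\subsection{Facts used in the lower bound}
We write $|\cdot|$ for the Euclidean norm and $x=y+s\xi$. For a Lipschitz function $f$, Gaussian integration by parts gives
\begin{equation}
\E\,\nabla f(x)=s^{-1}\,\E[f(x)\,\xi].
\label{eq:parts}
\end{equation}
On probability vectors, $\Phi$ is concave and its Hessian has norm at most $t$. Shannon entropy minus $\Phi$ is also concave, as its second derivative in coordinate $i$ is $-1/\alpha_i+1/(\alpha_i+1/t)$. The partial derivatives of $\Phi$ lie in an interval of length $\ln(t+1)$, so
\begin{equation}
|\Phi(\alpha)-\Phi(\beta)|\le\ln(t+1)\,\|\alpha-\beta\|_1\le\sqrt t\,\ln(t+1)\,|\alpha-\beta|.
\label{eq:lip}
\end{equation}
Finally, suppose that $0\le\phi(v,s)\le b$, and that $\int_0^\infty\phi(v,s)\,ds/s\le B$ for every $v\in\R^t$. Translation by $s\xi$ moves at most a fraction $s\|\xi\|_1/M$ of the cube $[0,M]^t$ outside the cube. Hence, for each fixed $\xi$,
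\begin{equation}
\langle\phi(y+s\xi,s)\rangle\le B+b\|\xi\|_1/t,\qquad\text{and therefore}\qquad\langle\E\,\phi(x,s)\rangle\le B+b.
\label{eq:avg}
\end{equation}

\subsection{Proof of Lemma~\ref{lm:crude}}
\begin{proof}
An $r$-sorter can be replaced by $\binom r2$ comparators, whose gains add up to $\Gamma$. Since the square root is subadditive, it suffices to treat $r=2$.

Let $D=f_1-f_2$, $D_\pm=\max(\pm D,0)$ and $v_\pm=\E\,\nabla D_\pm(x)$. Then $f_1=g_1+D_+$, $f_2=g_1+D_-$ and $g_2=g_1+D_++D_-$. So $\Gamma$ is a mixed second difference of $\Phi$, and
\[
|\Gamma|\le t\,|v_+|\,|v_-|.
\]
The function $D$ is $2$-Lipschitz, so $|v_\pm|\le2$. Put $\omega(z)=\min(|z|,1/|z|)$, with $\omega(0)=0$. Then $\int_0^\infty\omega(z/s)\,ds/s\le2$ for every $z$.

Suppose that $|D(y)|\ge s$. Then $D(x)$ has the sign of $D(y)$ unless $2s|\xi|\ge|D(y)|$, which has probability at most $4ts^2/D(y)^2$. So one of $|v_\pm|$ is at most $8ts^2/D(y)^2$, and $\sqrt{|\Gamma|}\le4t\,\omega(D(y)/s)$.

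Suppose instead that $|D(y)|<s$. Then $|D(x)|/s\le1+2|\xi|$, and hence $|D(x)|/s\le(1+2|\xi|)^2\omega(D(x)/s)$. By~\eqref{eq:parts},
\[
\sqrt{|\Gamma|}\le\sqrt t\;\E\big[|\xi|(1+2|\xi|)^2\,\omega(D(x)/s)\big].
\]
Adding the two bounds and applying the first inequality of~\eqref{eq:avg} gives
\[
\big\langle\sqrt{|\Gamma|}\big\rangle\le8t+\sqrt t\;\E\big[|\xi|(1+2|\xi|)^2(2+\|\xi\|_1/t)\big]=O(t^2).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lm:pool}}
\begin{proof}
Let $Z(v)$ be the vector $z$ that minimizes
\[
\tfrac12|z-v|^2+\lambda\sum_{a<a'}|z_a-z_{a'}|.
\]
This is the proximal map of a convex function, so it is $1$-Lipschitz. The optimality condition is
\[
v_a-z_a=\lambda\sum_{a'}\sigma_{aa'},
\]
where $\sigma_{aa'}=-\sigma_{a'a}\in[-1,1]$, and $\sigma_{aa'}=1$ whenever $z_a>z_{a'}$. Thus $|v_a-z_a|\le k\lambda$. Clipping $z$ to $[\min v,\max v]$ cannot increase the objective, so the unique minimizer lies in that range. This proves property 1.

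Suppose that $z_a>z_{a'}$. For every $j$, either $\sigma_{aj}=1$ or $\sigma_{a'j}=-1$, so $\sigma_{aj}\ge\sigma_{a'j}$. For $j=a$ and for $j=a'$ the difference is $1$. Hence $v_a-v_{a'}>2\lambda$, which proves property 2.

Finally, sum the optimality condition over $B_a$. The terms inside $B_a$ cancel and all others are $\pm1$. This proves property 3.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:gain}}
\begin{proof}
Fix $y$ and $s$, and put
\[
\kappa=\sqrt{20\ln(rt)},\qquad\delta=(r\kappa)^{-6},\qquad\lambda=\frac{\delta s}{\sqrt t},\qquad\rho=3r\kappa s.
\]
The event $\Omega=\{\|\xi\|_\infty\le\kappa\}$ fails with probability at most $2te^{-\kappa^2/2}\le(rt)^{-9}$. We call a term \emph{negligible} if it is $O((rt)^{-4})$.

Order the values $f_a(y)$ and cut at every gap larger than $3\kappa s$. This divides the inputs into clusters. On $\Omega$ each value moves by at most $\kappa s$. So the clusters keep their order, stay more than $\lambda$ apart, and have diameter at most $\rho$.

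\emph{Step 1: the outputs.} On $\Omega$, a cluster $\mathcal C$ occupies a fixed set $\mathcal C'$ of outputs, and $\sum_{b\in\mathcal C'}g_b=\sum_{a\in\mathcal C}f_a$. Let $\bar\alpha_{\mathcal C}$ be the average of $\alpha_{f_a}$ over $\mathcal C$. The average of $\alpha_{g_b}$ over $\mathcal C'$ is within $2(rt)^{-9}$ of it in $\ell_1$ norm. Concavity and~\eqref{eq:lip} give, up to a negligible term,
\begin{equation}
\sum_b\Phi(\alpha_{g_b})\le\sum_{\mathcal C}|\mathcal C|\,\Phi(\bar\alpha_{\mathcal C}).
\label{eq:s1}
\end{equation}

\emph{Step 2: pooling the inputs.} Apply Lemma~\ref{lm:pool} to the vector $(f_a(x))_{a\in\mathcal C}$ of each cluster. This gives Lipschitz functions $z_a(x)$ and sets $B_a(x)\subseteq\mathcal C$. A Lipschitz function has zero gradient almost everywhere on each level set. So property 3 implies that, almost everywhere,
\[
\nabla z_a=\frac1{|B_a|}\sum_{a'\in B_a}\nabla f_{a'}.
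\]
Thus the vectors $\beta_a=\E\,\nabla z_a(x)$ are probability vectors whose average over $\mathcal C$ is $\bar\alpha_{\mathcal C}$. Also, each coordinate of $\nabla z_a$ is at most $|\mathcal C|/|B_a|$ times the same coordinate of $|\mathcal C|^{-1}\sum_{a'\in\mathcal C}\nabla f_{a'}$. We obtain
\[
|\mathcal C|\,\Phi(\bar\alpha_{\mathcal C})-\sum_{a\in\mathcal C}\Phi(\beta_a)\le\sum_{a\in\mathcal C}\mathrm{KL}(\beta_a\,\|\,\bar\alpha_{\mathcal C})\le\sum_{a\in\mathcal C}\E\ln\frac{|\mathcal C|}{|B_a|}.
\]
The first inequality holds because Shannon entropy minus $\Phi$ is concave. The second follows from the joint convexity of the relative entropy $\mathrm{KL}$.

Define
\[
U(x,d)=\sum_{a=1}^r\ln\#\{a':|f_a(x)-f_{a'}(x)|\le d\}.
\]
This is nondecreasing in $d\ge0$ and lies in $[0,r\ln r]$. On $\Omega$, the whole cluster of $a$ is within $\rho$ of $f_a(x)$. By property 2 and the separation of the clusters, every input within $\lambda$ of $f_a(x)$ belongs to $B_a$. Hence, up to a negligible term,
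\begin{equation}
\sum_{\mathcal C}|\mathcal C|\,\Phi(\bar\alpha_{\mathcal C})-\sum_a\Phi(\beta_a)\le\E\,[U(x,\rho)-U(x,\lambda)].
\label{eq:s2}
\end{equation}

\emph{Step 3: the cost of pooling.} By property 1, we always have $|z_a-f_a|\le r\lambda$. On $\Omega$, considering the two extreme members of the cluster also gives $|z_a-f_a|\le V(x,s)$, where
\[
V(x,s)=\sum_{a<a'}\min\big(r\lambda,|f_a(x)-f_{a'}(x)|\big)\,\mathbf 1\big[|f_a(x)-f_{a'}(x)|\le\rho\big].
\]
By~\eqref{eq:parts}, $|\beta_a-\alpha_{f_a}|=s^{-1}\E[(z_a-f_a)\zeta]$, where $\zeta$ is the component of $\xi$ along some fixed unit vector. Since $\zeta$ is a standard Gaussian, $\E[|\zeta|\mathbf 1[|\zeta|>\kappa]]\le e^{-\kappa^2/2}$. Therefore
\[
|\beta_a-\alpha_{f_a}|\le\frac\kappa s\,\E\,V(x,s)+\frac{r\lambda}s\big(\kappa(rt)^{-9}+(rt)^{-10}\big).
\]
We have $\ln(t+1)\le\kappa^2$. So~\eqref{eq:lip} gives, up to a negligible term,
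\begin{equation}
\sum_a\Phi(\beta_a)-\sum_a\Phi(\alpha_{f_a})\le r\kappa^3\,\E\big[\sqrt t\,V(x,s)/s\big].
\label{eq:s3}
\end{equation}

\emph{Step 4: integrating over scales.} Let $T(y,s)\ge0$ be the sum of the right sides of~\eqref{eq:s2} and~\eqref{eq:s3}. Adding~\eqref{eq:s1}--\eqref{eq:s3} gives $\Gamma\le T+\eta$, where $\eta=O((rt)^{-4})$ does not depend on $y$ or $s$. Hence
\[
\Gamma\le T+\min(\eta,|\Gamma|)\le T+\sqrt{\eta|\Gamma|}.
\]
By Lemma~\ref{lm:crude}, $\langle\Gamma\rangle\le\langle T\rangle+O(1)$.

The functions $U$ and $V$ do not depend on $y$, so~\eqref{eq:avg} applies to both parts of $T$. For fixed $x$, each jump of $U(x,\cdot)$ contributes to $U(x,\rho)-U(x,\lambda)$ on an interval of $\ln s$ of length $\ln(\rho/\lambda)$. The first part of $\langle T\rangle$ is therefore at most $r\ln r\,(\ln(\rho/\lambda)+1)$, where
\[
\ln\frac\rho\lambda=\ln\big(3\sqrt t\,(r\kappa)^7\big)=\tfrac12\ln t+O(\ln r+\ln\ln t).
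\]
A pair of inputs at distance $d>0$ contributes $\min(r\delta,\sqrt t\,d/s)$ to $\sqrt t\,V/s$ when $s\ge d/(3r\kappa)$, and nothing otherwise. Its integral against $ds/s$ is $r\delta(1+\ln(3\kappa\sqrt t/\delta))=O(r\delta\kappa^2)$. There are fewer than $r^2$ pairs, so the second part of $\langle T\rangle$ is $O(r^4\kappa^5\delta)=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We may assume that the stated bound is positive. If $C$ is large, this forces $t$ and $m$ to be large and $M>t^2$.

Let $o_j$ be the function on the $j$-th smallest output. Call $j$ central if $3M\le\lceil j/t\rceil\le m-3M$. At least $N(1-7/\ln m)$ outputs are central. Fix a central $j$, and let $\bar x$ denote the mean of the coordinates of $x$.

By monotonicity, $o_j(x)-\lceil j/t\rceil$ lies between $\min_ix_i$ and $\max_ix_i$. So for $x\in[-M,2M]^t$ we have $0\le o_j(x)-x_i\le m$ for all $i$. The number of inputs not exceeding $o_j(x)$ is then at most $\sum_i(o_j(x)-x_i)$, and it is at least $j$. The number of inputs below $o_j(x)$ is at least $\sum_i(o_j(x)-x_i-1)$, and it is less than $j$. Hence $|o_j(x)-\bar x-j/t|\le1$ on this cube.

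Now let $x=y+s\xi$, with $y\in[0,M]^t$ and $t\le s\le M/t$. Comparing $x$ with the nearest point of the cube gives
\[
|o_j(x)-\bar x-j/t|\le1+2s\max(\|\xi\|_\infty-t,0).
\]
Let $u=\nabla\bar x$ be the uniform probability vector. Applying~\eqref{eq:parts} and the Cauchy--Schwarz inequality in each unit direction gives $|\alpha_{o_j}-u|=O(1/t)$. By~\eqref{eq:lip}, $\Phi(\alpha_{o_j})\ge\Phi(u)-O(1)$.

We have $\Phi(u)=2\ln(t/2)$ and $\Phi(e_1)\le\ln t$. Every network input has $\Phi(\alpha_f)=\Phi(e_1)$, and by concavity every output has at least this value. The gains of the sorters telescope, so
\[
\sum_{\text{sorters}}\langle\Gamma\rangle\ge N\Big(1-\frac7{\ln m}\Big)\big(\ln t-O(1)\big)\ln\frac m{t^2\ln m}.
\]
If the merger has $G$ gates, Lemma~\ref{lm:gain} bounds the left side by
\[
G\ln n\,\big(\tfrac12\ln t+O(\ln n+\ln\ln t)\big).
\]
Solving for $G$ proves the theorem.
\end{proof}

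\subsection{Proof of Theorem~\ref{thm:three}}
\begin{proof}
Describe a binary input by the numbers of ones in the three lists. Each wire is then a nondecreasing Boolean function $f$ on $\{0,\dots,m\}^3$. Let $a(f)$ be the number of minimal points with $f=1$, and $b(f)$ the number of maximal points with $f=0$.

We use the following consequence of planarity~\cite[Ch.~3]{ms}. A monomial ideal in three variables with $k\ge3$ minimal generators has at most $2k-5$ minimal second syzygies. When only finitely many monomials lie outside the ideal, these syzygies correspond to the maximal such monomials. Apply this to the ideal generated by the minimal points of $f$, read as exponent vectors, and by the $(m+1)$-st powers of the three variables. It gives $b(f)\le2a(f)+1$, which also holds trivially for $f\equiv1$. Reflecting the cube and complementing $f$ gives $a(f)\le2b(f)+1$.

A comparator turns $f,g$ into $f\wedge g$ and $f\vee g$. Every minimal point of $f\vee g$ is minimal for $f$ or for $g$, so $a(f\vee g)\le a(f)+a(g)$. Dually, $b(f\wedge g)\le b(f)+b(g)$. For the weight $w=a+b+\frac12$ it follows that
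\[
w(f\vee g)+w(f\wedge g)\le3a(f\vee g)+3b(f\wedge g)+3\le3\big(w(f)+w(g)\big).
\]
So each stage at most triples the total weight of the wires.

Each of the $3m$ inputs has weight $5/2$. The outputs are the indicators of $x_1+x_2+x_3\ge j$ for $1\le j\le3m$. Every point except $(0,0,0)$ is counted by $a$ for one output, and every point except $(m,m,m)$ is counted by $b$ for one output. The final weight is therefore at least $2m^3$. A merger of latency $L$ thus satisfies $3^L\ge4m^2/15$, and so $L\ge2\log_3m-2$.
\end{proof}

\end{document}
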